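\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\TG}{T_\Gamma}

\title{An entropy barrier to stable synchronization of mismatched chaotic agents via smooth dynamic diffusive coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional-integral coupling can remove the parameter mismatches that act on a network as constant disturbances. We ask whether a more elaborate dynamic coupling can remove the others. Consider any finite-dimensional, time-invariant, continuously differentiable coupling that is driven by state differences, is at rest when identical agents are synchronized, and keeps this regime Lyapunov stable under small mismatches. Suppose that the nominal agent has a horseshoe along which the first-order effect of the mismatch is not periodic; on a mixing horseshoe, this just means that it is not constant. We prove that, for every sufficiently small mismatch size, some initially synchronized solution has an asymptotic error at least proportional to that size. The order of the coupling and the topology are arbitrary. For Lorenz agents at the classical parameters, the bound holds in every mismatch direction and, when there is a leader, for almost every initial state of the leader near the attractor. The smoothness hypothesis is sharp. For analytic, fully actuated agents with robustly bounded synchronous motion, on any directed hypergraph whose Laplacian has a simple zero eigenvalue, we construct a distributed Lipschitz coupling that achieves complete synchronization exponentially on prescribed compact sets of parameters and initial states.
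\end{abstract}

\section{Introduction}

Identical chaotic oscillators can be synchronized by diffusive coupling, and the Master Stability Function describes when this happens \cite{PC}. If their parameters differ by a small amount $\eps$, a static coupling typically leaves an error of order $\eps$ \cite{SBN}. A natural remedy is to give the coupling a state of its own. A distributed integral action yields exact consensus of heterogeneous linear agents \cite{BdB1}, and it has been carried over to nonlinear oscillators \cite{BdB2}.

Thomas Vadakkan, De Lellis and di Bernardo \cite{TDB} recently studied proportional-integral (PI) coupling on directed hypergraphs. They found that, to first order, the synchronization manifold can be invariant only if the mismatch acts as a constant disturbance. This admits an additive bias in the Lorenz equations, but excludes a mismatch in any of the three Lorenz parameters. Their argument concerns one coupling law, and it concerns invariance rather than convergence: in their opinion dynamics example, consensus is reached although the mismatch depends on the state. It leaves open whether the restriction belongs to the PI law or to dynamic diffusive coupling as such.

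The known positive results do not answer this question. Heterogeneous agents can be synchronized exactly by discontinuous couplings \cite{CDB}, or by funnel couplings whose time-varying gains grow without bound \cite{LTS}. For time-invariant couplings an internal model is necessary \cite{WWA}. It has been supplied by synchronizing local reference generators \cite{IMC}, or by edge controllers under passivity conditions \cite{BDP}. In output regulation, nonlinear internal models are available under an immersion hypothesis \cite{BI}, and without it if a merely continuous regulator is accepted \cite{MPI}. On the negative side, Bin, Astolfi and Marconi \cite{BAM} showed that smooth finite-dimensional regulators cannot, in general, withstand all small $C^0$ perturbations of the plant. Such perturbations form an infinite-dimensional family, whereas a parameter mismatch may consist of one unknown number. An obstruction for parametric uncertainty in linear time-varying plants is given in \cite{ZZ}, for linear regulators.

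Here we show that, for chaotic agents, the restriction found in \cite{TDB} applies to all smooth couplings that are stable in the sense of Definition~\ref{def:stable}. Our contributions are as follows. 1) If the mismatch is not periodic along a horseshoe of the nominal agent, every such coupling, even a centralized one, leaves an error at least proportional to $\eps$ on some solution (Theorem~\ref{thm:main}). 2) In a network with a leader, this holds whenever the orbit of the leader accumulates on the whole horseshoe. Without any stability hypothesis, a $C^\infty$ coupling with bounded states can then cancel arbitrarily small mismatches only if it sustains chaos while its input and output are both zero (Theorem~\ref{thm:leader}). 3) For analytic agents, under a boundedness condition and a connectivity condition, the barrier disappears when the coupling is only required to be Lipschitz (Theorem~\ref{thm:lip}).

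The barrier comes from comparing two entropies, in the spirit of data-rate bounds for state estimation \cite{LM}. The coupling must reproduce the mismatch signal, whose amplitude vanishes with $\eps$ but whose entropy does not. A continuously differentiable system, however, has almost no entropy in a small neighborhood of an equilibrium. One must also prevent the coupling from using small inputs to steer all agents to a periodic orbit, as in chaos control \cite{OGY}. We do this by inverse shadowing \cite{Pil}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} defines the class of couplings. The theorems are proved in Section~\ref{sec:results} and applied to Lorenz oscillators and opinion dynamics in Section~\ref{sec:appl}. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $1_N$ for the vector of $N$ ones, $[v_1;\dots;v_k]$ for vertical concatenation, and $\otimes$ for the Kronecker product. The Jacobian of $f(x,\mu)$ with respect to $\mu$ is $\mathbf J_\mu f$. For $x=[x_1;\dots;x_N]$ with average $\bar x$, we set $\delta x=x-1_N\otimes\bar x$, and we define $\delta\mu$ in the same way. The letter $C$ denotes constants that may change from line to line.

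\subsection{Hypergraphs}

A directed hyperedge $e$ on $N\ge2$ nodes has disjoint sets of tails and heads. Their weights are collected in vectors $\alpha_e,\beta_e\in\R^N$, supported on the tails and on the heads respectively, each with entries summing to one. The hyperdiffusive signal \cite{DDLL} received by the heads is
\[
y_e=\sum_{j=1}^N(\alpha_e-\beta_e)_j\,x_j ,
\]
which depends only on $\delta x$. For a set $\mathcal E$ of hyperedges, $\mathcal E^i$ consists of those having node $i$ as a head. If $b_e\in\{0,1\}^N$ is the indicator of the heads of $e$, the signed Laplacian of $\mathcal E$ with gains $\sigma_e$ is $\sum_e\sigma_eb_e(\beta_e-\alpha_e)^{\mathrm T}$.

\subsection{Hyperbolic sets and entropy}

Let $f_0$ be a $C^1$ vector field on $\R^n$ with flow $\Phi_t$. A \emph{basic set} is a compact invariant set $\Lambda$ without equilibria that has the following properties \cite{KH}. It contains a periodic orbit and a dense forward orbit. It is the largest invariant set in some compact \emph{isolating} neighborhood. Finally, it has a continuous invariant splitting $\R^n=E^s_p\oplus E^u_p\oplus\R f_0(p)$ such that, for some $T_0>0$,
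\[
\|D\Phi_t|_{E^s}\|\le\tfrac12,\qquad \|D\Phi_{-t}|_{E^u}\|\le\tfrac12\qquad\text{for all }t\ge T_0 .
\]
The standard example is the \emph{horseshoe} that accompanies a transverse homoclinic orbit of a hyperbolic periodic orbit. The set $\Lambda$ is \emph{mixing} if, for any nonempty relatively open $O,O'\subset\Lambda$, the set $\Phi_t(O)$ meets $O'$ for all large $t$.

An \emph{$\eta$-chain} is a sequence of \emph{links} $(p_j,T_j)\in\Lambda\times[T_0,2T_0]$ with $|\Phi_{T_j}(p_j)-p_{j+1}|\le\eta$. By following the dense orbit, one can join any two points of $\Lambda$ by a finite $\eta$-chain, for every $\eta>0$.

A \emph{segment} of length $T$ of a signal $w$ is a function $w(t+\cdot)$ on $[0,T]$. Segments are compared in the supremum norm. Let $N_\kappa(w,T)$ be the supremum of the integers $K$ such that, for every $t_0$, there are $K$ segments of length $T$ that start after $t_0$ and are pairwise more than $\kappa$ apart. The entropy of $w$ at resolution $\kappa$ is
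\[
\ent_\kappa(w)=\limsup_{T\to\infty}\frac1T\log N_\kappa(w,T).
\]

\section{Problem Statement}\label{sec:problem}

We study the network of \cite{TDB},
\begin{equation}\label{eq:net}
\dot x_i=f(x_i,\mu_i)+\sum_{e\in\mathcal E_P^i}(\sigma_e)_P\,g(y_e)+u_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, the parameters $\mu_i\in\R^q$ are unknown, $f$ is $C^1$, and $g$ is locally Lipschitz with $g(0)=0$. The proportional layer $\mathcal E_P$ and its gains are arbitrary. In place of the integral layer we allow any \emph{dynamic diffusive coupling}
\begin{equation}\label{eq:coupling}
\dot z=G(z,\delta x),\qquad u_i=H_i(z,\delta x),\qquad z\in\R^d,
\end{equation}
where $d$ is finite and $G,H_i$ are locally Lipschitz and independent of the $\mu_i$. We call $G_0=G(\cdot,0)$ its \emph{free dynamics}. The coupling is \emph{noninvasive} if $G(0,0)=0$ and $H_i(0,0)=0$ for all $i$. It is \emph{distributed} over a layer $\mathcal E_I$ if it has the form
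\[
\dot z_e=G_e(z_e,y_e),\qquad u_i=\sum_{e\in\mathcal E_I^i}H_e(z_e,y_e).
\]
The integral action of \cite{TDB} is the case $G_e=(\sigma_e)_I\,g(y_e)$, $H_e=z_e$.

Fix a nominal parameter $\mu^\circ$, let $f_0=f(\cdot,\mu^\circ)$, and put
\[
\Delta_0=|\delta x(0)|+|z(0)|+\max_i|\mu_i-\mu^\circ| .
\]

\begin{definition}\label{def:stable}
Let $U\subset\R^n$ be bounded and open. A coupling is \emph{stable on $U$} if it is noninvasive and there is $R>0$ with the following property. For every $r_0>0$, all solutions with $x_1(0)\in U$ and $\Delta_0$ sufficiently small exist for $t\ge0$ and satisfy
\[
|x_1(t)|\le R,\qquad |\delta x(t)|+|z(t)|\le r_0 .
\]
It \emph{completely synchronizes the network on $U$} if, in addition, $\delta x(t)\to0$ whenever $x_1(0)\in U$ and $\Delta_0$ is sufficiently small.
\end{definition}

This is Lyapunov stability, with the mismatch counted among the initial deviations. No convergence rate is required, and $z$ may be much larger than the mismatch. The problem is to decide which mismatches some coupling can remove in this sense.

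We consider parameters $\mu_i=\mu^\circ+\eps\nu_i$, with fixed directions $\nu_i\in\R^q$ and small $\eps>0$. The first-order mismatch between two agents at a common state $s$ is
\[
\varphi_{ij}(s)=\mathbf J_\mu f(s,\mu^\circ)(\nu_i-\nu_j).
\]

\begin{assumption}\label{ass:chaos}
The field $f_0$ has a basic set $\Lambda\subset U$, containing a periodic orbit $\Gamma$ of period $\TG$, such that some scalar component $\varphi$ of some $\varphi_{ij}$ satisfies $\varphi\circ\Phi_{\TG}\not\equiv\varphi$ on $\Lambda$.
\end{assumption}

\begin{rmk}\label{rmk:mix}
If $\Lambda$ is mixing, the condition on $\varphi$ says exactly that it is not constant on $\Lambda$. Indeed, if $\varphi\circ\Phi_{\TG}=\varphi$, then $\Phi_{k\TG}\{\varphi<c\}$ misses $\{\varphi>c\}$ for all integers $k$. Hence one of the two sets is empty, for each $c$.
\end{rmk}

\section{Results}\label{sec:results}

We first show that no stable coupling can remove the entropy of the mismatch signal. We then show that a smooth coupling cannot reproduce that entropy, and finally that a Lipschitz one can. Assumption~\ref{ass:chaos} is in force in the first two subsections, and we take $T_0$ to be a multiple of $\TG$.

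\subsection{Persistence of chaos in the closed loop}

Under a stable coupling, an agent that starts at $a$ obeys
\begin{equation}\label{eq:pert}
\dot s=f_0(s)+r(t,a),\qquad s(0)=a\in U,
\end{equation}
where $r$ is small and continuous on $[0,\infty)\times U$. The next lemma is a form of inverse shadowing \cite{Pil}. We prove the version that we need.

\begin{lemma}\label{lem:shadow}
For every $\varrho>0$, the following holds for all sufficiently small $\eta>0$. Given an $\eta$-chain $(p_j,T_j)_{j\ge0}$ and a continuous $r$ with $|r|\le\eta$, there are $a\in U$ and times $0=t_0<t_1<\cdots$, with $T_0/2\le t_{j+1}-t_j\le3T_0$, such that the solution of \eqref{eq:pert} satisfies
\[
|s(t)-\Phi_{t-t_j}(p_j)|\le\varrho\qquad\text{for }t\in[t_j,t_{j+1}].
\]
\end{lemma}

\begin{proof}
Fix an integer $J$ and a small $\varrho_1>0$. Take as unknowns $a_j^s\in E^s_{p_j}$ and $a_j^u\in E^u_{p_j}$ for $0\le j\le J$, and $\theta_j\in\R$ for $0\le j<J$. Each has norm at most $\varrho_1$, and $a_0^s=0$, $a_J^u=0$. Put
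\[
a_j=p_j+a_j^s+a_j^u,\qquad t_0=0,\qquad t_{j+1}=t_j+T_j+\theta_j .
\]
Let $\hat a_{j+1}$ be the value at $t_{j+1}$ of the solution of $\dot s=f_0(s)+r(t,a_0)$ with $s(t_j)=a_j$. By Gronwall's inequality, $\hat a_{j+1}=\Phi_{T_j+\theta_j}(a_j)+O(\eta)$. Since the flow is $C^1$ and the splitting is continuous,
\[
\hat a_{j+1}-p_{j+1}=A_j^sa_j^s+A_j^ua_j^u+\theta_jf_0(p_{j+1})+R_j .
\]
Here $A_j^s$ is $D\Phi_{T_j}(p_j)|_{E^s}$ followed by the projection onto $E^s_{p_{j+1}}$, and $A_j^u$ is defined likewise. Uniformly in all the data, $|R_j|$ is at most $o(\varrho_1)$ plus a term that vanishes as $\eta\to0$.

Split $R_j=R_j^s+R_j^u+R_j^0f_0(p_{j+1})$. Choose first $\varrho_1$ and then $\eta$ so small that $|R_j^s|,|R_j^u|,|R_j^0|\le\varrho_1/3$ and $\|A_j^s\|,\|(A_j^u)^{-1}\|\le2/3$. The assignments
\[
a_{j+1}^s\leftarrow A_j^sa_j^s+R_j^s,\qquad
a_j^u\leftarrow(A_j^u)^{-1}(a_{j+1}^u-R_j^u),\qquad
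\theta_j\leftarrow-R_j^0
\]
then map the compact convex set of unknowns continuously into itself. By Brouwer's theorem there is a fixed point, at which $\hat a_{j+1}=a_{j+1}$ for all $j<J$. The pieces therefore form a single solution of \eqref{eq:pert} with $a=a_0$. It satisfies the required bounds for $j<J$, provided $\varrho_1$ and $\eta$ are small enough, independently of $J$. To conclude, let $J\to\infty$ along a subsequence on which $a_0$ and each $\theta_j$ converge.
\end{proof}

To a trajectory $s$ we associate the averaged mismatch signal
\[
w_s(t)=\int_t^{t+\TG}\varphi(s(\tau))\,d\tau .
\]

\begin{propo}\label{prop:rich}
There are $\kappa,h,\eta>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every continuous $r$ with $|r|\le\eta$, some solution $s$ of \eqref{eq:pert} has $\ent_\kappa(w_s)\ge h$.
\item[(ii)] Every solution of $\dot s=f_0(s)$ whose $\omega$-limit set contains $\Lambda$ has $\ent_\kappa(w_s)\ge h$.
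\end{enumerate}
\end{propo}

\begin{proof}
The function $\bar\varphi(p)=\int_0^{\TG}\varphi(\Phi_t(p))\,dt$ has a constant value $w_0$ on $\Gamma$. Its derivative along the flow is $\varphi\circ\Phi_{\TG}-\varphi$, so it is not constant on $\Lambda$. Pick $p_*\in\Lambda$ with $8\kappa:=|\bar\varphi(p_*)-w_0|>0$. Choose $\varrho$ and then $\eta$ so small that the solutions given by Lemma~\ref{lem:shadow} stay in the isolating neighborhood and satisfy
\begin{equation}\label{eq:track}
|w_s(t)-\bar\varphi(\Phi_{t-t_j}(p_j))|\le2\kappa\qquad\text{for }t\in[t_j,t_{j+1}].
\end{equation}

\emph{Encoding.} Fix $p\in\Gamma$ and call $(p,T_0)$ an idle link. Fix also an \emph{excursion}, that is, an $\eta$-chain of $\ell$ links from $p$ to $p$ with one distinguished point equal to $p_*$. Let $D=3\ell T_0$. Choose integers $k_0,k_1$ such that the intervals $I_b=[k_bT_0/2,\ 3k_bT_0+2D]$ satisfy
\[
\min I_0>2D,\qquad \min I_1>\max I_0+2D .
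\]
Take a binary sequence $b_1,b_2,\dots$ in which every finite word occurs infinitely often. Form the chain consisting of the excursion, $k_{b_1}$ idle links, the excursion, $k_{b_2}$ idle links, and so on. Let $s$ be given by Lemma~\ref{lem:shadow}, and call $t_j$ a \emph{mark} if $p_j$ is the distinguished point of an excursion. The $i$th gap between consecutive marks lies in $I_{b_i}$. By \eqref{eq:track}, $|w_s-w_0|\ge6\kappa$ at each mark, whereas $|w_s-w_0|\le2\kappa$ at any time farther than $D$ from all marks.

\emph{Decoding.} Let $\bar T=\max I_1$. Suppose that two segments of $w_s$ of length $m\bar T$ start at marks and are at most $2\kappa$ apart. Denote the marks, measured from the two starting times, by $\tau_i$ and $\tau_i'$, with $\tau_0=\tau_0'=0$. We claim that $|\tau_i-\tau_i'|\le D$ for $0\le i\le m$.

Assume this for some $i<m$, and suppose by symmetry that $\tau_{i+1}\le\tau'_{i+1}$. At time $\tau_{i+1}\le m\bar T$, the second segment differs from $w_0$ by at least $4\kappa$. Hence $|\tau_{i+1}-\tau_l'|\le D$ for some $l$. Since $\tau_l'\ge\tau_{i+1}-D>\tau_i+D\ge\tau_i'$, we have $l\ge i+1$. Thus $\tau'_{i+1}\le\tau_{i+1}+D$, which proves the claim.

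The first $m$ gaps of the two segments therefore differ by at most $2D$, so they spell the same word. Consequently, distinct words of length $m$ give segments more than $2\kappa$ apart. As all words occur arbitrarily late, $N_{2\kappa}(w_s,m\bar T)\ge2^m$. This proves (i) with $h=(\log2)/\bar T$.

For (ii), apply the construction with $r=0$. The resulting orbit stays in the isolating neighborhood, so its $\omega$-limit set lies in $\Lambda$. Taking limits along the occurrences of each word gives $2^m$ points of $\Lambda$ whose signals $\bar\varphi\circ\Phi_t$ are pairwise at least $2\kappa$ apart on $[0,m\bar T]$. Any nominal orbit $s$ that accumulates at these points has $N_\kappa(w_s,m\bar T)\ge2^m$.
\end{proof}

\subsection{The error floor of smooth couplings}

If the synchronization error is small compared with $\eps$, the state of the coupling inherits the entropy of the mismatch.

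\begin{lemma}\label{lem:inherit}
For any coupling \eqref{eq:coupling} and any $R>0$, there are $c_1,\kappa_1,\eps_1>0$ with the following property. If $0<\eps<\eps_1$ and a solution satisfies $|x_1|,|z|\le R$ and $|\delta x|\le c_1\eps$ for all large $t$, then
\[
\ent_{\kappa_1\eps}(z)\ge\ent_\kappa(w_{x_1}).
\]
\end{lemma}

\begin{proof}
Let $\xi$ and $K(z)$ be the components of $x_i-x_j$ and of $H_i(z,0)-H_j(z,0)$ that correspond to $\varphi$. By \eqref{eq:net}, uniformly for $|x_1|,|z|\le R$ and $|\delta x|\le1$,
\[
\dot\xi=\eps\varphi(x_1)+K(z)+O(|\delta x|)+o(\eps).
\]
Integrate over $[t,t+\TG]$ and use $|\xi|\le2|\delta x|$. For small $c_1,\eps_1$ and all large $t$, this gives
\[
\Big|\eps w_{x_1}(t)+\int_t^{t+\TG}K(z(\tau))\,d\tau\Big|\le Cc_1\eps+o(\eps)\le\frac{\kappa\eps}4 .
\]
Let $L>0$ be a Lipschitz constant of $K$ on $|z|\le R$, and put $\kappa_1=\kappa/(2L\TG)$. If two late segments of $w_{x_1}$ of length $T$ are more than $\kappa$ apart, the corresponding segments of $z$ of length $T+\TG$ are more than $\kappa_1\eps$ apart.
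\end{proof}

The next lemma is where differentiability enters. The equilibrium may be unstable or nonhyperbolic. What matters is that the constants do not depend on the resolution.

\begin{lemma}\label{lem:small}
Let $G_0$ be $C^1$ near $0\in\R^d$, with $G_0(0)=0$, and let $h>0$. There are $r_0,c_0>0$ such that, for every $\gamma>0$, every $C^1$ signal satisfying
\[
|z(t)|\le r_0,\qquad|\dot z(t)-G_0(z(t))|\le c_0\gamma
\]
for all large $t$ has $\ent_\gamma(z)<h$.
\end{lemma}

\begin{proof}
After a time shift, the bounds hold for all $t\ge0$. Let $A=DG_0(0)$. Write $\R^d=V^-\oplus V^+$, where $V^-$ and $V^+$ are the spectral subspaces of $A$ for $\Re\lambda\le0$ and $\Re\lambda>0$. Put $|v|_*=\max(|v^-|,|v^+|)$. The number $Q=\max(1,\|e^{AT}|_{V^-}\|)$ grows at most polynomially in $T$. We can therefore fix $T$ so large that
\[
|e^{AT}v|\ge(Q+2)|v|\quad\text{on }V^+,\qquad k:=\big\lceil\sqrt d\,(Q+1)\big\rceil^d<e^{hT}.
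\]
Set $\gamma'=\gamma/(2+2\max_{0\le\tau\le T}\|e^{A\tau}\|_*)$.

For two starting times $t',t''\ge0$, let $v(t)=z(t'+t)-z(t''+t)$. Then $|\dot v-Av|\le L_0|v|+2c_0\gamma$, where $L_0=\sup_{|z|\le r_0}\|DG_0(z)-A\|$ tends to zero with $r_0$. By Gronwall's inequality, we can choose $r_0$ and $c_0$, independently of $\gamma$, so that
\begin{equation}\label{eq:gron}
|v(t+\tau)-e^{A\tau}v(t)|_*\le\max(|v(t)|_*,\gamma')\qquad\text{for }t\ge0,\ 0\le\tau\le T .
\end{equation}
We claim that $|v^+(t)|\le\max(|v^-(t)|,\gamma')$ for all $t$. If this failed at some $t$, then \eqref{eq:gron} would give
\[
|v^+(t+T)|\ge(Q+1)|v^+(t)|>|v^-(t+T)| .
\]
It would then fail at $t+T$, with $|v^+|$ at least doubled. Iterating contradicts the boundedness of $z$.

Thus $|v^-(t)|\le\gamma'$ implies $|v(t)|_*\le\gamma'$. By \eqref{eq:gron}, it also implies
\begin{equation}\label{eq:step}
|v|\le\gamma\ \text{ on }[t,t+T],\qquad|v^-(t+T)|\le(Q+1)\gamma' .
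\end{equation}
Partition the starting times $t'$ into finitely many classes, say $K_0$, on each of which the values $z^-(t')$ have diameter at most $\gamma'$. By \eqref{eq:step}, within a class the values $z^-(t'+T)$ have diameter at most $(Q+1)\gamma'$. A cubical grid splits the class into at most $k$ subclasses on which these values have diameter at most $\gamma'$. Repeat this at times $2T,3T,\dots$. After $j$ refinements there are at most $K_0k^j$ classes, and by \eqref{eq:step} the segments of length $jT$ in a class are at most $\gamma$ apart. Hence $\ent_\gamma(z)\le(\log k)/T<h$.
\end{proof}

\begin{theorem}[Error floor]\label{thm:main}
Let Assumption~\ref{ass:chaos} hold. Suppose that the coupling \eqref{eq:coupling} is stable on $U$ and that its free dynamics is $C^1$ near $0$. Then there is $c>0$ such that, for every sufficiently small $\eps>0$, some solution with $x_1(0)=\dots=x_N(0)\in U$ and $z(0)=0$ satisfies
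\begin{equation}\label{eq:floor}
\limsup_{t\to\infty}|\delta x(t)|\ge c\,\eps .
\end{equation}
In particular, no $C^1$ coupling completely synchronizes the network on $U$.
\end{theorem}

\begin{proof}
Take $\kappa,h,\eta$ from Proposition~\ref{prop:rich}, and $r_0,c_0$ from Lemma~\ref{lem:small}. Take $R\ge r_0$ as in Definition~\ref{def:stable}, and $c_1,\kappa_1,\eps_1$ from Lemma~\ref{lem:inherit}. Let $L>0$ be a Lipschitz constant of $G$ on $\{|z|\le R,\ |\delta x|\le1\}$, and put $c=\min(c_1,c_0\kappa_1/L)$.

For $a\in U$, consider the solution with $x_i(0)=a$ for all $i$ and $z(0)=0$. Define
\[
r(t,a)=\dot x_1(t)-f_0(x_1(t)).
\]
This function is continuous. Since the coupling is stable, and in particular noninvasive, for all small $\eps$ we have $|r|\le\eta$ and $|z|\le r_0$, uniformly in $t$ and $a$. As $x_1$ solves \eqref{eq:pert}, Proposition~\ref{prop:rich}(i) gives an $a$ for which $\ent_\kappa(w_{x_1})\ge h$.

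Suppose that \eqref{eq:floor} fails for this solution. Then $|\delta x|\le c\eps$ for all large $t$, and Lemma~\ref{lem:inherit} gives $\ent_{\kappa_1\eps}(z)\ge h$. On the other hand, for large $t$,
\[
|\dot z-G_0(z)|\le Lc\eps\le c_0\kappa_1\eps .
\]
Lemma~\ref{lem:small}, with $\gamma=\kappa_1\eps$, gives $\ent_{\kappa_1\eps}(z)<h$, a contradiction.
\end{proof}

The constant $c$ depends on the coupling. Larger gains or additional states may reduce it, but they cannot improve the order in $\eps$.

In pinning control, much more can be said about the initial conditions. We call node $1$ a \emph{leader} if $\mathcal E_P^1=\emptyset$, $H_1=0$ and $\nu_1=0$, so that $\dot x_1=f_0(x_1)$.

\begin{theorem}[Networks with a leader]\label{thm:leader}
Let Assumption~\ref{ass:chaos} hold, and let node $1$ be a leader whose orbit is bounded and has an $\omega$-limit set containing $\Lambda$.
\begin{enumerate}
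\item[(a)] For a coupling as in Theorem~\ref{thm:main}, the bound \eqref{eq:floor} holds for every solution with such a leader orbit, $x_1(0)\in U$ and $\Delta_0$ sufficiently small.
\item[(b)] Consider any coupling with $G_0\in C^\infty$, not necessarily stable or noninvasive, and a compact set $Z\subset\R^d$. Suppose that, for a sequence of positive $\eps_k\to0$, there are solutions with the given leader orbit such that $z(t)\in Z$ and $\delta x(t)\to0$. Then the free dynamics has a compact invariant set of positive topological entropy on which all outputs $H_i(\cdot,0)$ vanish.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rich}(ii), $\ent_\kappa(w_{x_1})\ge h$. In (a), stability gives $|x_1|\le R$ and $|z|\le r_0$, so the last paragraph of the preceding proof applies.

For (b), let $Z_k\subset Z$ be the $\omega$-limit set of the $k$th signal $z$. On the $\omega$-limit set of the whole solution we have $\delta x\equiv0$. Hence $Z_k$ is invariant under the free dynamics, and on it
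\[
H_i(z,0)=f(x_1,\mu^\circ)-f(x_1,\mu_i)=O(\eps_k).
\]
For large $k$, Lemma~\ref{lem:inherit} gives $\ent_{\kappa_1\eps_k}(z)\ge h$. Limits of late segments of $z$ are free orbits in $Z_k$, so the topological entropy of $Z_k$ is at least $h$. By the variational principle, $Z_k$ carries a flow-invariant probability measure of entropy at least $h/2$.

Cut off $G_0$ outside a neighborhood of $Z$ and regard it as a vector field on a sphere. For a $C^\infty$ diffeomorphism of a compact manifold, entropy is upper semicontinuous on invariant measures in the weak$^*$ topology \cite{New}. Applied to the time-one map, this shows that a limit point of our measures has entropy at least $h/2$. Each $|H_i(\cdot,0)|$ has zero integral against it, so its support is the required set.
\end{proof}

\subsection{Complete synchronization by Lipschitz coupling}

We now show that ``$C^1$'' cannot be replaced by ``Lipschitz'' in Theorem~\ref{thm:main}. Of the spectral hypotheses in \cite{TDB}, we keep only the following one. No relation between the two layers is needed.

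\begin{assumption}\label{ass:graph}
For some real gains, the signed Laplacian of $\mathcal E_I$ has an algebraically simple zero eigenvalue.
\end{assumption}

The Laplacian has the same nonzero eigenvalues, with multiplicities, as the matrix with entries $\sigma_e(\beta_e-\alpha_e)^{\mathrm T}b_{e'}$. The latter therefore has a nonzero principal minor of order $N-1$. Fix the corresponding $N-1$ hyperedges. Let $B$ have their vectors $b_e$ as columns, and let $Y$ have their vectors $(\beta_e-\alpha_e)^{\mathrm T}$ as rows. Then $M=YB$ is invertible and $Y1_N=0$. Thus $1_N$ and the columns of $B$ form a basis of $\R^N$, and there is a unique $\pi$ with $\pi^{\mathrm T}B=0$ and $\pi^{\mathrm T}1_N=1$. The synchronous motion will be governed by
\[
f_\pi(s,\mu)=\sum_{i=1}^N\pi_if(s,\mu_i),\qquad\mu=[\mu_1;\dots;\mu_N].
\]
Let $\mathcal P\subset\R^{qN}$ and $\mathcal X\subset\R^{nN}$ be compact sets of parameters and initial states.

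\begin{assumption}\label{ass:bound}
There are $R,\eta_0>0$ such that, for $\mu\in\mathcal P$, $x(0)\in\mathcal X$ and $\int_0^\infty|r|\le\eta_0$, the solution of $\dot s=f_\pi(s,\mu)+r(t)$ with $s(0)=\sum_i\pi_ix_i(0)$ stays in $|s|\le R$.
\end{assumption}

Byrnes and Isidori \cite{BI} take the conclusion of the next lemma as a hypothesis. We obtain it from an ascending chain of ideals, a device familiar from observability theory \cite{GK}.

\begin{lemma}\label{lem:model}
Let $F$ be a real-analytic vector field on $\R^p$, with Lie derivative $\mathcal L$. Let $\phi$ be a real-analytic function and $W\subset\R^p$ a compact set. There are $m\ge1$ and a globally Lipschitz $\psi:\R^m\to\R$ such that $\mathcal L^m\phi=\psi(\phi,\mathcal L\phi,\dots,\mathcal L^{m-1}\phi)$ on $W$.
\end{lemma}

\begin{proof}
Put $D_j(w,w')=\mathcal L^j\phi(w)-\mathcal L^j\phi(w')$. The ring of analytic germs at a point is Noetherian. Hence, near each point of $W\times W$, there is a relation $D_m=\sum_{j<m}a_jD_j$ with analytic coefficients. Differentiating along $[F(w);F(w')]$ gives such a relation for every larger $m$, on the same neighborhood. By compactness, there are $m$ and $C$ with $|D_m|\le C\sum_{j<m}|D_j|$ on $W\times W$. Thus $\psi$ is well defined and Lipschitz on the image of $W$. McShane's theorem extends it to a Lipschitz function on $\R^m$.
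\end{proof}

\begin{theorem}[Sharpness]\label{thm:lip}
Let $f$ be real analytic, let Assumptions~\ref{ass:graph} and~\ref{ass:bound} hold, and let $\lambda>0$. There is a noninvasive, globally Lipschitz coupling, distributed over $\mathcal E_I$, with the following property. The solutions with $\mu\in\mathcal P$, $x(0)\in\mathcal X$ and $|z(0)|\le1$ are uniformly bounded and satisfy
\[
|\delta x(t)|\le Ce^{-\lambda t}\Delta,\qquad|z(t)|\le C\Delta,\qquad\text{where }\Delta=|\delta x(0)|+|z(0)|+|\delta\mu| .
\]
\end{theorem}

\begin{proof}
\emph{Coordinates.} Each of the $N-1$ selected hyperedges sends a signal $v_e\in\R^n$ to its heads, so that $u=(B\otimes I_n)v$. Write $x=1_N\otimes s+(B\otimes I_n)\xi$. Then $s=\sum_i\pi_ix_i$, and the selected hyperedges measure $y=-(M\otimes I_n)\xi$. On bounded sets,
\begin{equation}\label{eq:normal}
\dot s=f_\pi(s,\mu)+O(|\xi|),\qquad\dot\xi=v-v^*(s,\mu)+O(|\xi|),
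\end{equation}
where $v^*=-(M^{-1}Y\otimes I_n)[f(s,\mu_1);\dots;f(s,\mu_N)]$. The proportional layer is included in the terms $O(|\xi|)$.

\emph{Internal models.} Let $W$ be a closed ball about the origin containing $\{|s|\le R+1\}\times\mathcal P$. Apply Lemma~\ref{lem:model} to $F=[f_\pi;0]$ and to each scalar component $\phi$ of $v^*$. For that component, put
\[
\tau=[\phi;\dots;\mathcal L^{m-1}\phi],\qquad\Psi(\zeta)=[\zeta_2;\dots;\zeta_m;\psi(\zeta)]-\ell\zeta_1,
\]
with $\ell\in\R^m$ to be chosen. Then $\mathcal L\tau=\Psi(\tau)+\ell\phi$ on $W$. All the functions $\mathcal L^j\phi$ vanish when $\delta\mu=0$. Hence $\psi(0)=0$ and $|\tau|\le C|\delta\mu|$ on $W$.

As in \cite{BI}, take $\ell_j=\binom mj\theta^j$ with $\theta\ge1$. In the variables $\theta^{-j}\zeta_j$, the field $\Psi$ is $\theta$ times a fixed Hurwitz linear field, plus a term whose Lipschitz constant is bounded independently of $\theta$. For large $\theta$ there is therefore an inner product in which
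\begin{equation}\label{eq:contr}
\langle\zeta-\zeta',\Psi(\zeta)-\Psi(\zeta')\rangle\le-2\lambda\|\zeta-\zeta'\|^2 .
\end{equation}

\emph{Stabilizers.} By the Wang--Davison theorem \cite{WD}, a linear system can be stabilized by decentralized linear dynamic output feedback if no eigenvalue in the closed right half-plane persists under all decentralized static output feedbacks. For $\dot\xi=v$, $y=-M\xi$, the feedbacks $v=0$ and $v=y$ give the disjoint spectra $\{0\}$ and $\operatorname{spec}(-M)$. Taking one copy for each state component, we obtain controllers
\[
\dot\omega_e=A_e\omega_e+B_ey_e,\qquad v_e=C_e\omega_e+D_ey_e
\]
for which the closed-loop matrix $\mathcal A$, acting on $X=[\xi;\omega]$, is Hurwitz. With a gain $k>0$ to be chosen, define the coupling by
\begin{equation}\label{eq:law}
\dot\omega_e=k(A_e\omega_e+B_ey_e),\qquad
v_e=\zeta_{e,1}+k(C_e\omega_e+D_ey_e),\qquad
\dot\zeta_e=\Psi(\zeta_e)+\ell v_e .
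\end{equation}
The last equation is read componentwise, with one internal model for each entry of $v_e$, and $\zeta_{e,1}$ collects the first states of these models. This coupling is distributed, noninvasive and globally Lipschitz.

\emph{Convergence.} Put $\chi=\zeta-\tau(s,\mu)-\ell\xi$, again componentwise. Equations \eqref{eq:normal} and \eqref{eq:law} give
\[
\dot\chi=\Psi(\tau+\chi)-\Psi(\tau)+O(|\xi|),\qquad
\dot X=k\mathcal AX+[\chi_1+O(|\xi|);\,0].
\]
Measure $\chi$ in the product of the norms in \eqref{eq:contr}. Measure $X$ in an inner product with $\langle X,\mathcal AX\rangle\le-a\|X\|^2$, where $a>0$. The upper right derivatives then satisfy
\[
D^+\|\chi\|\le-2\lambda\|\chi\|+C_2\|X\|,\qquad
D^+\|X\|\le-(ak-C_2)\|X\|+C_1\|\chi\| ,
\]
where $C_1>0$ depends only on the norms. Let $E=\|X\|+(C_1/\lambda)\|\chi\|$. Initially $E\le C\Delta\le E_{\max}$, with $E_{\max}$ independent of $k$. Fix $C_2$ for the region $\{|s|\le R+1,\ E\le E_{\max}+1\}$; it too is independent of $k$. For large $k$, as long as the solution is in this region,
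\[
D^+E\le-\lambda E-\tfrac12ak\|X\| .
\]
Hence $E(t)\le e^{-\lambda t}E(0)$ and $\int\|X\|\,dt\le2E_{\max}/(ak)$. For large $k$, the norm of the term $O(|\xi|)$ in the equation for $s$ thus has integral at most $\eta_0$, and Assumption~\ref{ass:bound} gives $|s|\le R$. The solution therefore never leaves the region. The estimates follow from $|\delta x|\le C|\xi|$ and $\zeta=\chi+\tau+\ell\xi$.
\end{proof}

\begin{rmk}\label{rmk:trap}
Call $U=\{V<1\}$ a \emph{trapping region} if $V:\R^n\to[0,\infty)$ is $C^1$ and proper, with $\nabla V\cdot f_0<0$ on $\{V=1\}$. Then, for some $b>0$, we have $\nabla V\cdot f_\pi<0$ on $\{1\le V\le1+b\}$ whenever all $\mu_i$ are near $\mu^\circ$. Hence Assumption~\ref{ass:bound} holds for small neighborhoods $\mathcal P$ of $1_N\otimes\mu^\circ$ and $\mathcal X$ of $1_N\otimes\overline U$. The coupling of Theorem~\ref{thm:lip} then completely synchronizes the network on $U$.
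\end{rmk}

Together, the two theorems turn the sufficient condition of \cite{TDB}, that $\mathbf J_\mu f$ be constant, into an exact criterion.

\begin{corollary}\label{cor:iff}
Let $n=3$, and let $f$ be real analytic and affine in $\mu$. Suppose that $U$ is a trapping region containing a mixing horseshoe $\Lambda$, and that Assumption~\ref{ass:graph} holds. Then some distributed Lipschitz coupling completely synchronizes the network on $U$. Moreover, the following are equivalent: (a) some $C^1$ coupling does so; (b) some distributed linear coupling does so; (c) $\mathbf J_\mu f$ is constant.
\end{corollary}

\begin{proof}
The first claim is Remark~\ref{rmk:trap}. Under (c), $v^*$ does not depend on $s$. We may then take $m=1$ and $\psi=0$, so that \eqref{eq:law} is linear. Thus (c) implies (b), and clearly (b) implies (a).

Under (a), Theorem~\ref{thm:main} and Remark~\ref{rmk:mix} show that each entry of $\mathbf J_\mu f$ is constant on $\Lambda$. Every point of a horseshoe is a limit of other points of it along the orbit, along the strong stable curve, and along the strong unstable curve. These three directions span $\R^3$, so a smooth function that is constant on $\Lambda$ has zero gradient there. By induction, all derivatives of $\mathbf J_\mu f$ vanish on $\Lambda$, and analyticity gives (c).
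\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Lorenz oscillators with mismatched parameters}

Let $\mu=(\varsigma,\rho,\vartheta)$, $\mu^\circ=(10,28,8/3)$, and
\[
f(s,\mu)=[\varsigma(s_2-s_1);\ s_1(\rho-s_3)-s_2;\ s_1s_2-\vartheta s_3].
\]
By Tucker's theorem \cite{Tuc}, the nominal system has a singular-hyperbolic attractor. This attractor contains horseshoes \cite{AP}. It is also the support of a physical measure for which Lebesgue-almost every point of its basin of attraction is generic \cite{APPV}. In particular, almost every orbit in the basin has the whole attractor as its $\omega$-limit set.

\begin{corollary}\label{cor:lorenz}
Let $U$ be a bounded open neighborhood of the Lorenz attractor, and let $\nu_1,\dots,\nu_N$ be not all equal. Every $C^1$ coupling that is stable on $U$ satisfies the conclusion of Theorem~\ref{thm:main}. If node $1$ is a leader, \eqref{eq:floor} holds for almost every $x_1(0)\in U$ in the basin of the attractor, whenever $\Delta_0$ is sufficiently small. In contrast, under Assumption~\ref{ass:graph}, some distributed Lipschitz coupling completely synchronizes the network on $U$.
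\end{corollary}

\begin{proof}
We check Assumption~\ref{ass:chaos} on a horseshoe $\Lambda$ in the attractor. Some component $\varphi$ of some $\varphi_{ij}$ is a nonzero multiple of $s_2-s_1$, $s_1$ or $s_3$. Suppose that $\varphi$ is $\TG$-periodic along an orbit in $\Lambda$, and recall that this orbit is bounded on $\R$.

If $s_2-s_1=\dot s_1/10$ is $\TG$-periodic, boundedness implies that $s_1$ is too. If $s_3$ is $\TG$-periodic, then so is $s_1^2$, being the only bounded solution of
\[
\frac{d}{dt}s_1^2+20s_1^2=20\big(\dot s_3+\tfrac83s_3\big).
\]
By analyticity, $s_1(t+\TG)=\pm s_1(t)$ with a fixed sign. In all three cases, $s_1$ is $2\TG$-periodic. The same then holds for $s_2=s_1+\dot s_1/10$, and for $s_3$, the only bounded solution of $\dot s_3+\frac83s_3=s_1s_2$. Since a horseshoe contains nonperiodic orbits, Assumption~\ref{ass:chaos} holds, and Theorems~\ref{thm:main} and~\ref{thm:leader}(a) apply.

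Finally, along nominal orbits the function $s_1^2+s_2^2+(s_3-38)^2$ has derivative $-20s_1^2-2s_2^2-\frac{16}3s_3(s_3-38)$. Its large sublevel sets are therefore trapping regions containing $U$, and Remark~\ref{rmk:trap} gives the last claim.
\end{proof}

Thus an additive bias, as in the simulations of \cite{TDB}, differs in kind from a mismatch in $\varsigma$, $\rho$ or $\vartheta$. For the latter, the functions $\psi$ in \eqref{eq:law} cannot all be $C^1$ near the origin, however many integrators are used.

\subsection{Opinion dynamics}

The model $f(x,\mu)=-3x+\mu\tanh x$ considered in \cite{TDB} is scalar and has no horseshoe. Theorem~\ref{thm:main} does not apply to it, in agreement with the consensus observed there under PI coupling. Theorem~\ref{thm:lip} does apply. The field $f_\pi$ is $-3s$ plus a bounded term, so Assumption~\ref{ass:bound} holds for all compact $\mathcal P$ and $\mathcal X$. Under Assumption~\ref{ass:graph}, the coupling \eqref{eq:law} therefore yields consensus at any prescribed exponential rate. The estimate is uniform, even when the common opinion lingers near the neutral state for an arbitrarily long time before moving away.

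\section{Conclusion}\label{sec:concl}

For agents with a mixing horseshoe, the restriction of PI coupling to constant mismatches is shared by every stable, finite-dimensional, time-invariant $C^1$ coupling driven by state differences. Such a coupling would have to generate a signal of arbitrarily small amplitude and fixed entropy while staying near its rest state, which is impossible. A Lipschitz nonlinearity can do this. For analytic agents, under Assumptions~\ref{ass:graph} and~\ref{ass:bound}, one such nonlinearity at the end of each chain of integrators restores complete synchronization.

Three questions remain. Without a leader, Theorem~\ref{thm:main} produces an initial condition with a persistent error, but does not give the measure of the set of such conditions. Theorem~\ref{thm:leader}(b) leaves open whether a smooth coupling with chaotic free dynamics can succeed. Finally, the construction of Theorem~\ref{thm:lip} requires the model $f$ and the layer $\mathcal E_I$ at the design stage, and we have not estimated its order.

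\end{document}
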